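\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\setlist[enumerate]{label=\textup{(\alph*)},nosep,topsep=\smallskipamount}

\newcommand{\llr}[1]{\langle\!\langle{#1}\rangle\!\rangle}
\newcommand{\Inf}{\mathit{inf}}
\newcommand{\Pay}{\mathit{Pay}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\Bu}{\text{\textit{B\"uchi}}}
\newcommand{\coBu}{\text{\textit{co-B\"uchi}}}
\newcommand{\Parity}{\mathit{Parity}}
\newcommand{\Rabin}{\mathit{Rabin}}
\newcommand{\Streett}{\mathit{Streett}}
\newcommand{\Muller}{\mathit{Muller}}

\title{The Exact Complexity of Constrained Secure Equilibria\\ in Multi-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
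\maketitle

\noindent\textbf{Summary.}
We study the problem of deciding whether a turn-based game on a finite graph has a secure equilibrium, in pure strategies, that gives every player a prescribed payoff. Mizuno, Takata and Seki placed this problem in co-NP for B\"uchi objectives, in NP for co-B\"uchi objectives and in PSPACE for parity objectives, without matching lower bounds. We close all three gaps. The problem is P-complete for B\"uchi and co-B\"uchi objectives, even when the two are mixed, and it is PSPACE-complete for parity objectives, already with three players. More generally, we classify the problem for every fixed payoff profile of at least two players and for each of the B\"uchi, co-B\"uchi, parity, Streett, Rabin and Muller classes. When the number of players is part of the input, we also classify it for every fixed interval of at least two parity colors. The main step is a proof that zero-sum games with a fixed Boolean combination of three parity objectives are PSPACE-hard. This also shows that the existence of a doomsday equilibrium is PSPACE-complete for perfect-information parity games with three or more players.

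\smallskip
\noindent\textbf{Key words:} multi-player game, secure equilibrium, doomsday equilibrium, parity objective, computational complexity

\section{Introduction}

A reactive program and the components around it can be modeled as the players of an infinite game on a graph. Each component has a goal of its own, so the game is usually not zero-sum. Synthesis then asks for a tuple of strategies that no component wants to abandon.

In a \emph{Nash equilibrium} (NE), no player gains by deviating alone. This leaves a player free to harm the others when it costs her nothing. A \emph{secure equilibrium} (SE) is stable against such deviations as well. Chatterjee et al.\ \cite{CHJ06} introduced SE for two players. Bruy\`ere et al.\ \cite{BMR14} studied it in weighted games, and De Pril et al.\ \cite{PFK14} proved existence theorems for more than two players. Two related notions allow coalitions to deviate: the strong SE of Brice et al.\ \cite{BRS24} and the \emph{doomsday equilibrium} (DE) of Chatterjee et al.\ \cite{CDFR17}. For perfect-information parity games, \cite{CDFR17} shows that the existence of a DE is NP-hard, co-NP-hard and in PSPACE, and leaves its exact complexity open.

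The work closest to ours is that of Mizuno, Takata and Seki \cite{MTS25} on the \emph{constrained SE existence problem}, which asks for an SE with a given payoff profile $v$. They characterized the positive instances by winning regions. From this they derived a co-NP upper bound for B\"uchi objectives, an NP upper bound for co-B\"uchi objectives, and a PSPACE upper bound for parity and Muller objectives. Their lower bounds are P-hardness in the first two cases, and NP-hardness and co-NP-hardness for parity objectives.

In this paper we close these gaps and determine how the complexity depends on $v$ (Table~\ref{t:v}) and on the available colors (Table~\ref{t:c}). The PSPACE upper bound and P-hardness for $v=(1,1)$ are in \cite{MTS25}, and the two-player parity entries are essentially known \cite{CHJ06,CHP07,CDFR17,MTS25}. We include them to make the tables complete.

\begin{table}[ht]
\centering
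\caption{Complexity by constraint, for at least two players and up to renaming the players. Each entry other than PG means completeness for that class. PG means polynomial-time Turing equivalence with solving parity games.}
\label{t:v}
\smallskip
\begin{tabular}{lccccc}
\toprule
Constraint $v$ & B\"uchi, co-B\"uchi & Parity & Streett & Rabin & Muller\\
\midrule
$(0,\ldots,0)$ & P & PG & NP & co-NP & PSPACE\\
$(1,0)$ & P & co-NP & PSPACE & PSPACE & PSPACE\\
$(1,1)$ & P & NP & PSPACE & PSPACE & PSPACE\\
$(1,1,0)$ & P & $\Theta_2^p$ & PSPACE & PSPACE & PSPACE\\
any other fixed $v$ & P & PSPACE & PSPACE & PSPACE & PSPACE\\
part of the input & P & PSPACE & PSPACE & PSPACE & PSPACE\\
\midrule
\multicolumn{6}{c}{\small Upper bounds: Th.~\ref{u:buchi}, \ref{u:fixed}. Lower bounds: Th.~\ref{l:pspace}, \ref{l:theta}, \ref{l:rest}.}\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
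\caption{Complexity for parity objectives with colors in a fixed interval. The number of players and the constraint are part of the input.}
\label{t:c}
\smallskip
\begin{tabular}{lcccc}
\toprule
Colors & $[0,1]$ or $[1,2]$ & $[0,2]$ & $[1,3]$ & $[0,3]$, $[1,4]$ or larger\\
\midrule
Complete for & P & co-NP & NP & PSPACE\\
Theorems & \ref{u:buchi}, \ref{l:rest} & \ref{u:colors}, \ref{l:colors} & \ref{u:colors}, \ref{l:colors} & \ref{u:fixed}, \ref{l:colors}\\
\bottomrule
\end{tabular}
\end{table}

The three-player lower bounds rest on Theorem~\ref{l:three}: zero-sum games with objective $(\pi_1\cap\pi_2)\cup\pi_3$, where the $\pi_i$ are parity objectives, are PSPACE-hard. Alur et al.\ \cite{ALM03} proved PSPACE-hardness for the union of a Streett and a Rabin objective, which combines an unbounded number of parity objectives (see also \cite{BHR17}). For the union and the intersection of two parity objectives, the problem is NP-complete and co-NP-complete, respectively \cite{CHP07}. Theorem~\ref{l:three} also settles the open case for DE (Theorem~\ref{l:de}).

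\section{Definitions}

We mostly keep the notation of \cite{MTS25}. We write $[i,j]$ for $\{i,\ldots,j\}$, and $\Inf(\rho)$ for the set of elements that occur infinitely often in a sequence $\rho$. The class $\Theta_2^p$ consists of the problems solvable in polynomial time with non-adaptive queries to an NP oracle. Hardness refers to polynomial-time many-one reductions, and to logarithmic-space reductions in the case of P.

\subsection{Game Arena}

\begin{dfn}
An \emph{arena} for the players $I=[1,n]$ is a finite directed graph $(S,E)$ in which every state has a successor, together with a partition of $S$ into possibly empty sets $S_1,\ldots,S_n$. Player $i$ \emph{controls} the states in $S_i$. A \emph{play} is an infinite path of the graph.
\end{dfn}

\subsection{Winning Objectives}

An \emph{objective} is a set $\varphi\subseteq S^\omega$. Its complement is $\neg\varphi$, and we put $\top=S^\omega$ and $\bot=\emptyset$. For $B\subseteq S$, a coloring $p:S\to\mathbb N$, a set $T$ of pairs of subsets of $S$, and a Boolean formula $\phi$ with variables in $S$, let
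\begin{align*}
\Bu(B)&=\{\rho\mid \Inf(\rho)\cap B\ne\emptyset\}, &
\coBu(B)&=\neg\Bu(B),\\
\Rabin(T)&=\textstyle\bigcup_{(F,G)\in T}\bigl(\Bu(F)\cap\coBu(G)\bigr), &
\Streett(T)&=\neg\Rabin(T),\\
\Parity(p)&=\{\rho\mid \min p(\Inf(\rho))\text{ is even}\}, &
\Muller(\phi)&=\{\rho\mid\Inf(\rho)\models\phi\}.
\end{align*}
All these objectives depend only on $\Inf(\rho)$, so finite prefixes do not affect them. Each of the six classes contains $\top$ and $\bot$.

We use the following polynomial-time translations freely. Parity objectives are closed under complement, and each is both a Rabin and a Streett objective. Rabin objectives are closed under union, and Streett objectives under intersection. Any Boolean combination of the objectives above is a Muller objective.

Colors in $[0,1]$ give exactly the B\"uchi objectives, and colors in $[1,2]$ the co-B\"uchi objectives. Colors in $[1,3]$ give exactly the \emph{one-pair} Rabin objectives $\Bu(F)\cap\coBu(G)$: use color $1$ on $G$, color $2$ on $F\setminus G$ and color $3$ elsewhere. Colors in $[0,2]$ give their complements. Shifting all colors by an even number changes nothing, so Table~\ref{t:c} covers every interval of at least two colors.

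\subsection{Strategies}

A \emph{strategy} of player $i$ assigns to each finite path ending in $S_i$ a successor of its last state. A \emph{strategy profile} consists of one strategy per player. From a starting state it determines a single play, its \emph{outcome}. For $P\subseteq I$, the \emph{winning region} $\llr{P}(\varphi)$ is the set of states from which the players in $P$ have strategies such that every play consistent with them lies in $\varphi$.

In a two-player zero-sum game we call the players Eve and Adam, and the stated objective is Eve's. \emph{Solving} the game means deciding whether a given state is in her winning region. Deciding membership in $\llr{P}(\varphi)$ is such a problem, with $P$ acting as Eve.

\begin{pro}\label{p:known}
The following facts are known.
\begin{enumerate}
\item Muller games are determined \cite{GH82} and can be solved in PSPACE \cite{HD05}.
\item For fixed $c$, games whose objective is a Boolean combination of $c$ B\"uchi objectives can be solved in polynomial time, since they are Muller games over $2^c$ colors \cite{Zie98}.
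\item Solving Rabin games is NP-complete, and solving Streett games is co-NP-complete \cite{EJ88}. Hardness already holds for the union and for the intersection of two parity objectives, respectively \cite{CHP07}.
\item Whether a graph has an infinite path from a given state that satisfies a given Streett objective is decidable in polynomial time \cite{EL87}.
\end{enumerate}
\end{pro}

We also need a bound on memory. Fix an objective that depends only on $\Inf(\rho)$. Call a nonempty set $D\subseteq S$ \emph{accepting} if the sequences with $\Inf(\rho)=D$ satisfy the objective, and \emph{rejecting} otherwise. The \emph{children} of $D$ are its maximal nonempty subsets of the opposite status. Put $\mu(D)=1$ if $D$ has no children. Otherwise, let $\mu(D)$ be the sum of $\mu$ over the children if $D$ is accepting, and the maximum if $D$ is rejecting.

\begin{pro}[\cite{DJW97}]\label{p:djw}
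If Eve wins from a state, she wins from it with a finite-memory strategy that has at most $\mu(S)$ memory states.
\end{pro}

\subsection{Secure Equilibria}

A \emph{game} is an arena with objectives $\varphi_1,\ldots,\varphi_n$. The \emph{payoff profile} $\Pay(\rho)\in\{0,1\}^n$ of a play has $i$th component $1$ exactly when $\rho\in\varphi_i$. Player $i$ prefers $u$ to $v$, written $v\prec_i u$, if
\[
v_i<u_i\qquad\text{or}\qquad v_i=u_i,\ \ u\le v\text{ componentwise, and } u\ne v.
\]

\begin{dfn}
A strategy profile with outcome $\rho$ from $s$ is a \emph{secure equilibrium} at $s$ if no player $i$ can, by changing only her own strategy, produce an outcome $\rho'$ with $\Pay(\rho)\prec_i\Pay(\rho')$. We write $\SE_v$ for the set of states at which some SE has payoff profile $v$.
\end{dfn}

\section{Characterization of SE and Reductions from Zero-Sum Games}

\begin{dfn}
The \emph{constrained SE existence problem} is the following.
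\begin{description}[nosep]
\item[Instance] A game with $n\ge2$ players, a state $s$, and a \emph{constraint} $v\in\{0,1\}^n$.
\item[Question] Does $s\in\SE_v$ hold?
\end{description}
\end{dfn}

Let $W=\{i\mid v_i=1\}$ and $L=I\setminus W$. Put $\varphi_W=\bigcap_{i\in W}\varphi_i$ and $\varphi_L=\bigcup_{i\in L}\varphi_i$, where an empty intersection is $\top$. The \emph{retaliation objective} against player $i$ is $R_i=\{\rho\mid v\not\prec_i\Pay(\rho)\}$. By the definition of $\prec_i$,
\begin{equation}\label{e:R}
R_w=\varphi_W\cup\varphi_L\cup\neg\varphi_w\quad(w\in W),\qquad
R_l=(\varphi_W\cup\varphi_L)\cap\neg\varphi_l\quad(l\in L).
\end{equation}
These sets do not change if $\varphi_w$ is omitted from $\varphi_W$ in $R_w$, or $\varphi_l$ from $\varphi_L$ in $R_l$. Let
\[
Z_i=\llr{I\setminus\{i\}}(R_i),\qquad A_v=\textstyle\bigcap_{i\in I}Z_i .
\]
Since prefixes do not affect $R_i$, we have:
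\begin{itemize}
\item[$(*)$] A state in $S_i$ belongs to $Z_i$ iff all its successors do. Any other state belongs to $Z_i$ iff some successor does.
\end{itemize}
A \emph{witness} is a play that stays in $A_v$ and has payoff profile $v$. The next statement is due to Mizuno et al. We recall its proof for the reader's convenience.

\begin{pro}[{\cite[Th.~1]{MTS25}}]\label{p:char}
$s\in\SE_v$ holds iff some witness starts at $s$.
\end{pro}
\begin{proof}
Take an SE at $s$ whose outcome $\rho$ has payoff profile $v$, a prefix of $\rho$ ending in a state $q$, and a player $i$. Every play that extends this prefix and is consistent with the strategies of $I\setminus\{i\}$ is the outcome of a deviation of $i$, so it lies in $R_i$. Dropping the prefix gives $q\in Z_i$. Hence $\rho$ is a witness.

Conversely, let all players follow a witness $\rho$. If player $i$ is the first to leave $\rho$, the next state is in $Z_i$ by $(*)$, and the others enforce $R_i$ from there. This profile is an SE with outcome $\rho$.
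\end{proof}

The next lemma turns zero-sum games into instances of our problem. It applies to each of the six classes, and to parity objectives with colors in any fixed interval of at least two colors.

\begin{lem}\label{embed}
\leavevmode
\begin{enumerate}
\item The answer to an instance is unchanged if we add a player who controls no state and has either objective $\top$ and constraint $1$, or objective $\bot$ and constraint $0$.
\item Let $H$ be an arena of Eve and Adam, $h$ a state of $H$, and $\varphi_1,\ldots,\varphi_n$ objectives on $H$ from one class, where $n\ge2$. Let $v\in\{0,1\}^n$ and $d\in[1,n]$, and define $R_d$ by \eqref{e:R}. In logarithmic space we can construct an $n$-player game with objectives from the same class, and a state $s$, such that $s\in\SE_v$ iff Eve wins $R_d$ from $h$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The new player cannot deviate. Her payoff is constant, so it does not affect the preferences of the others.

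(b) Add states $s,t$ and edges $s\to h$, $s\to t$ and $t\to t$. Player $d$ controls $s$, $t$ and Adam's states. One other player controls Eve's states. Extend the objectives so that plays inside $H$ keep their payoffs and $\Pay(t^\omega)=v$. Depending on the class, this is done by choosing the color of $t$, by adding $t$ to the B\"uchi or co-B\"uchi set if necessary, by adding the pair $(\{t\},\emptyset)$ if necessary, or by replacing $\phi$ with $\phi\lor t$ or $\phi\land\neg t$. Then $h\in Z_d$ iff Eve wins $R_d$ from $h$.

If $s\in\SE_v$, then $s\in Z_d$ by Proposition~\ref{p:char}, and so $h\in Z_d$ by $(*)$. Conversely, let $h\in Z_d$. The state $t$ lies in every $Z_i$. By $(*)$, so does $s$. Hence $st^\omega$ is a witness.
\end{proof}

By part (a), a lower bound for a constraint carries over to every constraint obtained from it by adding components.

\section{The Exact Complexity of the Constrained SE Existence Problem}

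\subsection{Upper Bounds}

Proposition~\ref{p:char} leads to two subproblems. The \emph{region test} asks whether $q\in Z_i$, for given $q$ and $i$. The \emph{path test} asks whether some play from $s$ with payoff profile $v$ stays in a given set $U\subseteq S$.

For parity objectives, $\varphi_W\cap\neg\varphi_L$ is a Streett objective, so the path test is in P by Proposition~\ref{p:known}(d). The same holds for Rabin objectives when $W=\emptyset$. In all cases the path test is in NP. Indeed, we can guess the set $\Inf(\rho)\subseteq U$, check that it is the state set of a closed walk reachable from $s$ inside $U$, and evaluate the objectives on it.

\begin{lem}\label{tests}
Let $\mathcal K$ be one of P, NP, co-NP and PSPACE. If both tests are in $\mathcal K$ for a class of instances, then so is the constrained SE existence problem.
\end{lem}
\begin{proof}
For P and PSPACE, compute $A_v$ and run the path test on it. For the other two classes, note that the path test is monotone in $U$. Thus $s\in\SE_v$ iff the path test succeeds on some $U\subseteq A_v$. If $\mathcal K=\mathrm{NP}$, we guess such a set $U$ together with certificates for these two conditions. Likewise, $s\notin\SE_v$ iff the path test fails on some $U\supseteq A_v$. If $\mathcal K$ is co-NP, we certify this by such a set $U$, a certificate that the path test fails, and, for each $q\notin U$, a player $i$ with a certificate for $q\notin Z_i$.
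\end{proof}

We use the standard \emph{counter construction}. Given $B_0,\ldots,B_{k-1}\subseteq S$ with $k\ge1$, replace $S$ by $S\times[0,k-1]$, where $(q,j)$ is controlled by the player who controls $q$. The first component follows the original edges. On leaving $(q,j)$, the counter becomes $j+1 \bmod k$ if $q\in B_j$, and otherwise keeps its value. Plays and strategies from $q$ correspond one-to-one to those from $(q,0)$. Under this correspondence, $\bigcap_j\Bu(B_j)$ becomes $\Bu(B_0\times\{0\})$. An intersection of co-B\"uchi objectives is already a co-B\"uchi objective. Hence one counter turns an intersection of $k$ one-pair Rabin objectives into a single one-pair Rabin objective. The empty intersection needs no counter.

\begin{thm}\label{u:buchi}
If each player has a B\"uchi or a co-B\"uchi objective, then the constrained SE existence problem is in P, even when $n$ and $v$ are part of the input.
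\end{thm}
\begin{proof}
Every $\varphi_i$ and every $\neg\varphi_i$ is a one-pair Rabin objective. Apply one counter to $\varphi_W$ and another to $\neg\varphi_L=\bigcap_{l\in L}\neg\varphi_l$. The resulting arena has at most $n^2|S|$ states. On it, each of $\varphi_W$ and $\varphi_L$ is a Boolean combination of two B\"uchi objectives. By \eqref{e:R}, each $R_i$ is a Boolean combination of five B\"uchi objectives. The region test is therefore in P by Proposition~\ref{p:known}(b), and Lemma~\ref{tests} applies.
\end{proof}

With three colors, a counter simplifies only one of $\varphi_W$ and $\varphi_L$. The next lemma handles the other.

\begin{lem}\label{memory}
Fix $c$. Consider zero-sum games with objective $X\cup(Y\cap\Gamma)$, where $\Gamma$ is a Rabin objective and $X,Y$ are Boolean combinations of $\Bu(B_1),\ldots,\Bu(B_c)$. Solving these games is in NP.
\end{lem}
\begin{proof}
The \emph{type} of $D\subseteq S$ is $\{j\mid D\cap B_j\ne\emptyset\}$. It determines whether $D$ satisfies $X$ and whether it satisfies $Y$.

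Let $D'$ and $D''$ be rejecting sets of the same type. Their union also has this type, and so violates $X$. If the type violates $Y$, the union is rejecting. If the type satisfies $Y$, then both sets violate $\Gamma$. So does their union: if it met $F$ and avoided $G$ for a pair $(F,G)$ of $\Gamma$, then one of $D',D''$ would do the same. In both cases $D'\cup D''$ is rejecting. By maximality, an accepting set therefore has at most one child of each type.

Put $M=2^c$. We show by induction on $|D|$ that
\[
\mu(D)\le(M|D|)^r,\qquad\text{where $r$ is the size of the type of $D$.}
\]
This is clear if $D$ has no children. A child of $D$ is a proper subset of $D$, and its type is contained in that of $D$, so the bound also follows if $D$ is rejecting. Now let $D$ be accepting and have a child, and put $z=M(|D|-1)\ge1$. If $r=0$, there is only one child, and $\mu(D)\le1$. If $r\ge1$, at most one child has the type of $D$, and the other children, fewer than $M$ in number, have smaller types. Hence
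\[
\mu(D)\le z^r+Mz^{r-1}\le(z+M)^r=(M|D|)^r .
\]

By Proposition~\ref{p:djw}, it suffices to guess a strategy of Eve with at most $(M|S|)^c$ memory states. To verify it, form its product with the arena and look for a losing path. A path is losing iff its set of recurring states has a type $J$ that violates $X$, and either $J$ violates $Y$ or the path satisfies $\neg\Gamma$. Having type $J$ is an intersection of B\"uchi and co-B\"uchi objectives. Thus, for each $J$, the condition to be tested is a Streett objective. The verification takes at most $M$ applications of Proposition~\ref{p:known}(d).
\end{proof}

\begin{thm}\label{u:colors}
For parity objectives, with $n$ and $v$ part of the input, the constrained SE existence problem is in NP if all colors lie in $[1,3]$, and in co-NP if all colors lie in $[0,2]$.
\end{thm}
\begin{proof}
Suppose the colors lie in $[1,3]$. Then $\Gamma=\varphi_L$ is a Rabin objective, and a counter makes $\varphi_W$ a one-pair Rabin objective. We have
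\[
R_w=(\varphi_W\cup\neg\varphi_w)\cup\Gamma,\qquad
R_l=(\varphi_W\cap\neg\varphi_l)\cup(\neg\varphi_l\cap\Gamma).
\]
Both have the form of Lemma~\ref{memory} with $c=4$, so the region test is in NP.

Suppose the colors lie in $[0,2]$. Then $\Gamma=\neg\varphi_W$ is a Rabin objective, and a counter makes $\neg\varphi_L$ a one-pair Rabin objective. Now
\[
\neg R_w=(\neg\varphi_L\cap\varphi_w)\cap\Gamma,\qquad
\neg R_l=\varphi_l\cup(\neg\varphi_L\cap\Gamma)
\]
have that form with $c=4$. By determinacy, $q\notin Z_i$ iff player $i$ wins $\neg R_i$ from $q$, so the region test is in co-NP. In both cases the path test is in P, and Lemma~\ref{tests} applies.
\end{proof}

\begin{thm}\label{u:fixed}
The constrained SE existence problem is in PSPACE for all six classes. Moreover:
\begin{enumerate}
\item For $v=(0,\ldots,0)$, it is in NP for Streett objectives and in co-NP for Rabin objectives. For parity objectives it is solvable in polynomial time with an oracle for parity games.
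\item For parity objectives, it is in co-NP if $v=(1,0)$, in NP if $v=(1,1)$, and in $\Theta_2^p$ if $v=(1,1,0)$.
\end{enumerate}
\end{thm}
\begin{proof}
The PSPACE bound is \cite[Th.~4]{MTS25}. It follows from Proposition~\ref{p:known}(a) and Lemma~\ref{tests}.

(a) Here $R_l=\neg\varphi_l$, which is a Rabin, a Streett or a parity objective, respectively. The path test is in NP in the first case and in P in the other two. The first two claims follow from Proposition~\ref{p:known}(c) and Lemma~\ref{tests}. For the third, compute $A_v$ with the oracle.

(b) For $v=(1,0)$, both $R_1=\top$ and $R_2=\varphi_1\cap\neg\varphi_2$ are Streett objectives. For $v=(1,1)$, both $R_1=\varphi_2\cup\neg\varphi_1$ and $R_2=\varphi_1\cup\neg\varphi_2$ are Rabin objectives. Lemma~\ref{tests} gives these two bounds. For $v=(1,1,0)$ we have
\begin{equation}\label{e:110}
R_1=\neg\varphi_1\cup\varphi_2\cup\varphi_3,\qquad
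R_2=\varphi_1\cup\neg\varphi_2\cup\varphi_3,\qquad
R_3=\varphi_1\cap\varphi_2\cap\neg\varphi_3 .
\end{equation}
The first two are Rabin objectives and the third is a Streett objective. Hence $3|S|$ non-adaptive NP queries determine $A_v$, after which the path test runs in polynomial time.
\end{proof}

\subsection{Lower Bounds}

We begin with a result on zero-sum games. Arenas in which one player picks a clause and the other picks a literal are familiar from \cite{EJ88,CHP07}. The idea of letting the outermost recurring variable of a quantified formula decide the winner comes from the reduction of Hunter and Dawar \cite{HD05} to Muller games. What we add is a winning condition of this kind that three colorings can express.

\begin{thm}\label{l:three}
Solving zero-sum games with objective $(\pi_1\cap\pi_2)\cup\pi_3$, where $\pi_1,\pi_2,\pi_3$ are parity objectives given in the input, is PSPACE-complete. The same holds for $(\pi_1\cup\pi_2)\cap\pi_3$.
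\end{thm}
\begin{proof}
Membership follows from Proposition~\ref{p:known}(a). The complement of an objective of the first form has the second form. By determinacy and the closure of PSPACE under complement, it suffices to prove hardness for the first form.

We reduce from the truth of a quantified Boolean formula
\[
\Psi=Q_1x_1\cdots Q_mx_m.\ C_1\land\cdots\land C_r ,
\]
where $r\ge1$ and the clauses are nonempty. Write $(k,1)$ for the literal $x_k$ and $(k,0)$ for $\neg x_k$. The \emph{owner} of $x_k$ is Eve if $Q_k=\exists$, and Adam if $Q_k=\forall$.

\emph{The game.} The states are $h$, the clauses and the literals. At $h$, Adam moves to any clause. At a clause, Eve moves to any of its literals. The only successor of a literal is $h$. The \emph{leading variable} of a play is the variable of least index that has a literal occurring infinitely often. Let $\Omega$ be the set of plays that Eve wins under the following rule:
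\begin{quote}
The owner of the leading variable wins if exactly one of its two literals occurs infinitely often, and loses if both do.
\end{quote}

\emph{Three colorings express $\Omega$.} For $j=1,2,3$, let $p_j$ give color $2m+2$ to $h$ and to the clauses. The colors $(p_1,p_2,p_3)$ of a literal of $x_k$ are obtained by adding $2k$ to each entry of the corresponding triple below.
\[
\begin{array}{c|cc|c}
 & (k,0) & (k,1) & \text{componentwise minimum}\\ \hline
Q_k=\exists & (1,1,2) & (2,2,1) & (1,1,1)\\
Q_k=\forall & (0,1,1) & (1,0,1) & (0,0,1)
\end{array}
\]
Let $\pi_j=\Parity(p_j)$, and consider a play with leading variable $x_k$. The literals of $x_k$ have colors at most $2k+2$. All other recurring states have colors at least $2k+2$. So the three minimal recurring colors are determined by the recurring literals of $x_k$. The condition that the first two entries are both even or the third is even holds for exactly three triples of the table: the first two in the row for $\exists$, and the last in the row for $\forall$. Hence a play lies in $(\pi_1\cap\pi_2)\cup\pi_3$ iff it lies in $\Omega$.

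\emph{Eve wins $\Omega$ from $h$ iff $\Psi$ is true.} Let $\alpha=(\alpha_1,\ldots,\alpha_k)\in\{0,1\}^k$ with $0\le k\le m$. Let $\Psi_\alpha$ be obtained from $\Psi$ by removing the first $k$ quantifiers and setting $x_j=\alpha_j$ for $j\le k$. Define a game $G_\alpha$ that starts at $h$ and stops as soon as a literal $(j,c)$ with $j\le k$ is reached. In that case Eve wins if $c=\alpha_j$, and Adam wins otherwise. A play that never stops is won by Eve iff it lies in $\Omega$. We prove the following by downward induction on the length of $\alpha$; the empty $\alpha$ gives the theorem.
\begin{quote}
Eve has a winning strategy in $G_\alpha$ if $\Psi_\alpha$ is true, and Adam has one if $\Psi_\alpha$ is false.
\end{quote}

If $\alpha$ has length $m$, the game stops at the first literal. If $\alpha$ satisfies all clauses, Eve picks a true literal. Otherwise Adam picks a false clause.

Now let $\alpha$ have length $k-1$, where $1\le k\le m$. Let $X$ be Eve if $\Psi_\alpha$ is true, and Adam otherwise. For $b\in\{0,1\}$, exactly one literal of $x_k$ stops $G_{\alpha b}$ with a win for $X$. Call it $g_b$. It is $(k,b)$ if $X$ is Eve and $(k,1-b)$ if $X$ is Adam, so $g_0\ne g_1$.

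Suppose $X$ has a winning strategy $\tau_b$ in $G_{\alpha b}$. A \emph{$b$-phase} is a segment of a play of $G_\alpha$ that begins at $h$ and in which $X$ follows $\tau_b$, ignoring the earlier history, until a literal of index at most $k$ is reached. Since $\tau_b$ is winning, there are only three possibilities.
\begin{enumerate}[label=(\roman*)]
\item The phase ends at a literal of index less than $k$. Then $G_\alpha$ stops too, and $X$ wins it.
\item The phase never ends. Then $X$ wins the phase according to $\Omega$. As prefixes do not affect $\Omega$, $X$ wins the whole play.
\item The phase ends at $g_b$. Then $G_\alpha$ continues at $h$, where a new phase can begin.
\end{enumerate}

If $X$ owns $x_k$, then $\Psi_{\alpha b}$ has the same truth value as $\Psi_\alpha$ for some $b$, and $\tau_b$ exists by induction. Let $X$ play only $b$-phases. If (i) or (ii) ever occurs, $X$ wins. Otherwise $x_k$ is the leading variable and $g_b$ is its only recurring literal, so its owner $X$ wins.

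If $X$ does not own $x_k$, then both $\Psi_{\alpha0}$ and $\Psi_{\alpha1}$ have the same truth value as $\Psi_\alpha$, and both $\tau_0$ and $\tau_1$ exist. Let $X$ alternate between $0$-phases and $1$-phases. If (i) or (ii) ever occurs, $X$ wins. Otherwise $x_k$ is the leading variable and both its literals recur. Its owner loses, so again $X$ wins.
\end{proof}

\begin{ex}
Let $\Psi=\forall x_1\exists x_2.\,(x_1\lor x_2)\land(\neg x_1\lor\neg x_2)$. In a $0$-phase for $x_1$, Eve answers the two clauses with $x_2$ and $\neg x_1$, respectively. In a $1$-phase she answers them with $x_1$ and $\neg x_2$. She changes phase whenever she picks a literal of $x_1$. If this happens infinitely often, both literals of Adam's variable $x_1$ recur, and she wins. Otherwise her own variable $x_2$ leads with a single literal, and she wins as well.
\end{ex}

\begin{thm}\label{l:pspace}
Fix a constraint $v$ with at least two components. The constrained SE existence problem for $v$ is PSPACE-hard in each of the following cases:
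\begin{enumerate}
\item parity objectives, if $|W|\ge3$, or if $|W|\ge1$ and $|L|\ge2$;
\item Streett objectives, and likewise Rabin objectives, if $|W|\ge1$;
\item Muller objectives.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{embed}, it suffices to treat the shortest constraints in each case, and to express one of the objectives of Theorem~\ref{l:three} as some $R_d$.

(a) Take $(\varphi_1,\varphi_2,\varphi_3)=(\pi_1,\pi_2,\neg\pi_3)$. For $v=(1,1,1)$ we get $R_3=(\pi_1\cap\pi_2)\cup\pi_3$. For $v=(1,0,0)$ we get $R_3=(\pi_1\cup\pi_2)\cap\pi_3$.

(b) Let $\Delta$ be a Streett objective and $\Gamma$ a Rabin objective. Take $(\varphi_1,\varphi_2)=(\Delta,\neg\Gamma)$ in the Streett case and $(\Gamma,\neg\Delta)$ in the Rabin case. For $v=(1,1)$ we get $R_2=\Delta\cup\Gamma$, and we choose $\Delta=\pi_1\cap\pi_2$ and $\Gamma=\pi_3$. For $v=(1,0)$ we get $R_2=\Delta\cap\Gamma$, and we choose $\Delta=\pi_3$ and $\Gamma=\pi_1\cup\pi_2$. (For this part, the result of \cite{ALM03} could replace Theorem~\ref{l:three}.)

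(c) In view of (b), only $v=(0,0)$ remains. There $R_2=\neg\varphi_2$ is an arbitrary Muller objective.
\end{proof}

Up to renaming the players, the constraints not covered by (a) are $(0,\ldots,0)$, $(1,0)$, $(1,1)$ and $(1,1,0)$. The last one needs a separate reduction, in which the choice of the witness matters.

\begin{thm}\label{l:theta}
For parity objectives and $v=(1,1,0)$, the constrained SE existence problem is $\Theta_2^p$-hard.
\end{thm}
\begin{proof}
The following problem is $\Theta_2^p$-hard \cite{Wag87,BH91}: given Boolean formulas $F_1,\ldots,F_{2m}$ such that $F_j$ is satisfiable whenever $F_{j+1}$ is, decide whether the number of satisfiable ones is odd. That number is odd iff, for some $j\in[1,m]$, $F_{2j-1}$ is satisfiable and $F_{2j}$ is not.

By Proposition~\ref{p:known}(c), we can construct disjoint zero-sum arenas $H_j,K_j$ with states $h_j,k_j$ and parity objectives $\pi_j,\pi'_j,\kappa_j,\kappa'_j$ such that:
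\begin{itemize}[nosep]
\item Eve wins $\pi_j\cup\pi'_j$ from $h_j$ in $H_j$ iff $F_{2j-1}$ is satisfiable;
\item Eve wins $\kappa_j\cap\kappa'_j$ from $k_j$ in $K_j$ iff $F_{2j}$ is unsatisfiable.
\end{itemize}
To these arenas add states $s$, $t$ and $y_j,z_j$ for $j\in[1,m]$, with the edges
\[
s\to y_j,\qquad y_j\to h_j,\quad y_j\to z_j,\qquad z_j\to k_j,\quad z_j\to t,\qquad t\to t .
\]
Player 1 controls $s$, $t$ and all of Eve's states. Player 2 controls each $y_j$ and Adam's states in each $H_j$. Player 3 controls each $z_j$ and Adam's states in each $K_j$. Choose the colors so that $\Pay(t^\omega)=v$ and
\[
(\varphi_1,\varphi_2,\varphi_3)=(\bot,\neg\pi_j,\pi'_j)\ \text{ on }H_j,\qquad
(\varphi_1,\varphi_2,\varphi_3)=(\kappa_j,\kappa'_j,\bot)\ \text{ on }K_j .
\]
By \eqref{e:110}, $h_j\in Z_2$ iff $F_{2j-1}$ is satisfiable, and $k_j\in Z_3$ iff $F_{2j}$ is unsatisfiable.

Suppose a witness starts at $s$. It enters no $H_j$, because player 1 loses there. So it visits $y_j$ and $z_j$ for some $j$. Then $y_j\in Z_2$ and $z_j\in Z_3$, and $(*)$ gives $h_j\in Z_2$ and $k_j\in Z_3$.

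Conversely, suppose $h_j\in Z_2$ and $k_j\in Z_3$. The state $t$ lies in $A_v$. Applying $(*)$ successively shows that $z_j$, $y_j$ and $s$ lie in $A_v$ too. Hence $sy_jz_jt^\omega$ is a witness. Proposition~\ref{p:char} completes the proof.
\end{proof}

\begin{thm}\label{l:rest}
Fix a constraint $v$ with at least two components. The constrained SE existence problem for $v$ has the following lower bounds.
\begin{enumerate}
\item It is P-hard for B\"uchi objectives and for co-B\"uchi objectives.
\item If $v=(0,\ldots,0)$, it is NP-hard for Streett objectives and co-NP-hard for Rabin objectives. For parity objectives, solving parity games reduces to it.
\item For parity objectives, it is NP-hard if $v=(1,1)$ and co-NP-hard if $v=(1,0)$ \cite{CDFR17,MTS25}.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{embed}, it suffices to consider two players and the objective $R_2$. For $v=(0,0)$, $(1,0)$ and $(1,1)$, this objective is $\neg\varphi_2$, $\varphi_1\cap\neg\varphi_2$ and $\varphi_1\cup\neg\varphi_2$, respectively. Parts (b) and (c) follow, using Proposition~\ref{p:known}(c).

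For (a), deciding whether Eve can force a visit to a target state $g$ is P-hard \cite{Imm81}. Make $g$ absorbing. The plays that avoid $g$ are then described both by $\Bu(S\setminus\{g\})$ and by $\coBu(\{g\})$. Let this be $\varphi_2$. Take $\varphi_1=\top$ if $v=(1,0)$, and $\varphi_1=\bot$ otherwise. In all three cases, the plays in $R_2$ are those that visit $g$.
\end{proof}

\begin{thm}\label{l:colors}
For parity objectives, with $n$ and $v$ part of the input, the constrained SE existence problem is co-NP-hard for colors in $[0,2]$, NP-hard for colors in $[1,3]$, and PSPACE-hard for colors in $[0,3]$ and for colors in $[1,4]$.
\end{thm}
\begin{proof}
Take a zero-sum game with objective $\Streett(T)\cup\Rabin(T')$. Introduce a player $d\in W$ with objective $\top$. For each pair in $T$, introduce a player in $W$ with the corresponding one-pair Streett objective. For each pair in $T'$, introduce a player in $L$ with the corresponding one-pair Rabin objective. Then $R_d=\Streett(T)\cup\Rabin(T')$, and Lemma~\ref{embed}(b) applies.

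The players in $W$ can use colors in $[0,2]$ or in $[2,4]$, and those in $L$ can use colors in $[1,3]$. This gives both PSPACE-hardness claims, by \cite{ALM03} or Theorem~\ref{l:three}. Taking $T'=\emptyset$ reduces Streett games to instances with colors in $[0,2]$. Replacing the players for $T$ by a single player in $W$ with objective $\bot$ reduces Rabin games to instances with colors in $[1,3]$. Proposition~\ref{p:known}(c) gives the other two claims.
\end{proof}

Finally, we apply Theorem~\ref{l:three} to the question left open in \cite{CDFR17}. A profile $(\sigma_1,\ldots,\sigma_n)$ is a \emph{doomsday equilibrium} at $s$ if its outcome satisfies all objectives and, for each $i$, every play from $s$ consistent with $\sigma_i$ lies in $\varphi_i\cup\bigcap_{j\in I}\neg\varphi_j$.

\begin{thm}\label{l:de}
Deciding whether a game with parity objectives has a DE at a given state is PSPACE-complete. This holds for every fixed $n\ge3$, and when $n$ is part of the input.
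\end{thm}
\begin{proof}
Membership is proved in \cite{CDFR17}. For hardness, take a zero-sum arena $H$ with a state $h$ and objective $\Omega=(\pi_1\cap\pi_2)\cup\pi_3$. Give Eve's states to player 1 and Adam's states to player 2. Add an absorbing state $t$ and a path $s_2\to s_3\to\cdots\to s_n\to h$. Player $i$ controls $s_i$ and may also move from it to $t$. All players win $t^\omega$. On $H$, put $\varphi_1=\pi_3$, $\varphi_2=\neg\pi_1$, $\varphi_3=\neg\pi_2$, and $\varphi_i=\bot$ for $i>3$. On $H$, the set $\varphi_1\cup\bigcap_j\neg\varphi_j$ then equals $\Omega$.

If there is a DE at $s_2$, the strategy of player 1 after the history $s_2\cdots s_n$ wins $\Omega$ from $h$. Conversely, suppose Eve wins from $h$. Let player 1 use her winning strategy in $H$, and let each player $i\ge2$ move from $s_i$ to $t$. The requirement for player 1 holds. For $i\ge2$, every play from $s_2$ consistent with the strategy of $i$ reaches $t$, where everyone wins. So this profile is a DE.
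\end{proof}

\section{Conclusion}

We have classified the constrained SE existence problem for six classes of objectives and every fixed constraint of at least two players, and also by the interval of parity colors when the number of players is unbounded. Each case is complete for a standard class, except that of parity objectives with the all-zero constraint. That case is equivalent to solving parity games, and is therefore decidable in quasi-polynomial time \cite{CJK17}. Our constraints prescribe the payoff of every player. Constraints that leave some payoffs free, as studied for NE by Ummels \cite{Umm08}, are not covered by this classification.

\begin{thebibliography}{99}\small
\bibitem{CHJ06} K. Chatterjee, T.A. Henzinger, and M. Jurdzi\'nski, ``Games with secure equilibria,'' Theor. Comput. Sci., vol.365, pp.67--82, 2006.
\bibitem{BMR14} V. Bruy\`ere, N. Meunier, and J.-F. Raskin, ``Secure equilibria in weighted games,'' CSL-LICS, Article 26, 2014.
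\bibitem{PFK14} J. De Pril, J. Flesch, J. Kuipers, G. Schoenmakers, and K. Vrieze, ``Existence of secure equilibrium in multi-player games with perfect information,'' MFCS, LNCS 8635, pp.213--225, 2014.
\bibitem{BRS24} L. Brice, J.-F. Raskin, M. Sassolas, G. Scerri, and M. van den Bogaard, ``Pessimism of the will, optimism of the intellect: Fair protocols with malicious but rational agents,'' arXiv:2405.18958, 2024.
\bibitem{CDFR17} K. Chatterjee, L. Doyen, E. Filiot, and J.-F. Raskin, ``Doomsday equilibria for omega-regular games,'' Inf. Comput., vol.254, pp.296--315, 2017.
\bibitem{MTS25} H. Mizuno, Y. Takata, and H. Seki, ``Complexity of the existence of constrained secure equilibria in multi-player games,'' arXiv:2509.01870, 2025.
\bibitem{CHP07} K. Chatterjee, T.A. Henzinger, and N. Piterman, ``Generalized parity games,'' FOSSACS, LNCS 4423, pp.153--167, 2007.
\bibitem{ALM03} R. Alur, S. La Torre, and P. Madhusudan, ``Playing games with boxes and diamonds,'' CONCUR, LNCS 2761, 2003.
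\bibitem{BHR17} V. Bruy\`ere, Q. Hautem, and J.-F. Raskin, ``Parameterized complexity of games with monotonically ordered $\omega$-regular objectives,'' arXiv:1707.05968, 2017.
\bibitem{GH82} Y. Gurevich and L. Harrington, ``Trees, automata, and games,'' STOC, pp.60--65, 1982.
\bibitem{HD05} P. Hunter and A. Dawar, ``Complexity bounds for regular games,'' MFCS, LNCS 3618, pp.495--506, 2005.
\bibitem{Zie98} W. Zielonka, ``Infinite games on finitely coloured graphs with applications to automata on infinite trees,'' Theor. Comput. Sci., vol.200, pp.135--183, 1998.
\bibitem{EJ88} E.A. Emerson and C.S. Jutla, ``The complexity of tree automata and logics of programs,'' FOCS, pp.328--337, 1988.
\bibitem{EL87} E.A. Emerson and C.-L. Lei, ``Modalities for model checking: Branching time logic strikes back,'' Sci. Comput. Program., vol.8, pp.275--306, 1987.
\bibitem{DJW97} S. Dziembowski, M. Jurdzi\'nski, and I. Walukiewicz, ``How much memory is needed to win infinite games?,'' LICS, pp.99--110, 1997.
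\bibitem{Wag87} K.W. Wagner, ``More complicated questions about maxima and minima, and some closures of NP,'' Theor. Comput. Sci., vol.51, pp.53--80, 1987.
\bibitem{BH91} S.R. Buss and L. Hay, ``On truth-table reducibility to SAT,'' Inf. Comput., vol.91, pp.86--102, 1991.
\bibitem{Imm81} N. Immerman, ``Number of quantifiers is better than number of tape cells,'' J. Comput. Syst. Sci., vol.22, pp.384--406, 1981.
\bibitem{CJK17} C.S. Calude, S. Jain, B. Khoussainov, W. Li, and F. Stephan, ``Deciding parity games in quasipolynomial time,'' STOC, pp.252--263, 2017.
\bibitem{Umm08} M. Ummels, ``The complexity of Nash equilibria in infinite multiplayer games,'' FOSSACS, LNCS 4962, pp.20--34, 2008.
\end{thebibliography}

\end{document}
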